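# A Cube-Root Regime for the Price of Fragmentation on Street Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting ride requests among Mobility-on-Demand platforms increases the distance that vehicles travel empty. On a fixed set of stations with homogeneous market shares, this *Price of Fragmentation* is known to vanish as the market size $\theta$ grows, unless the demand is dual-degenerate, in which case it grows like $\theta^{1/2}$. We ask what happens when the stations are refined as the market grows. We consider a square city with Manhattan distances, Poisson demand, and a station grid of spacing $o(\theta^{-1/3})$, which includes door-to-door service. Under regularity conditions on the mean rebalancing problem, the price is $O(\theta^{1/3})$. It has exactly this order if and only if the dual optimum has slack in one street direction on a set of positive area. This happens on an open set of demand densities, although a generic density in that set has vanishing price at every fixed resolution. We also determine the dependence on the market shares up to constants. Without the regularity conditions, slack still forces a door-to-door price of order at least $\theta^{1/3}$ along a sequence of market sizes.

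## 1 Introduction

A Mobility-on-Demand (MoD) platform must continually move empty vehicles from the places where trips end to the places where trips begin. When several platforms serve one city, each does so separately, and the city bears more empty travel than a single operator would cause. Séjourné, Samaranayake and Banerjee [14] call this excess the *Price of Fragmentation* (PoF). They prove that, with homogeneous market shares, it either decays exponentially in the market size $\theta$ or grows like $\sqrt\theta$. Growth requires the mean demand to lie on one of finitely many hyperplanes, so an arbitrarily small change in demand removes it.

That analysis fixes the stations and then scales the demand. Ride-hailing, however, serves individual street corners. In experiments with Manhattan distances, [14] finds that degeneracy becomes more frequent as stations are added. It also points out that closer stations make each rebalancing trip cheaper, so the net effect is not evident.

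We therefore let resolution and market size grow together. A new regime appears, in which the PoF grows like $\theta^{1/3}$. It occurs with a unique dual optimum, and it survives small perturbations of the demand.

### 1.1 Summary of our Results

The city is the unit square with the Manhattan metric and an $n\times n$ grid of stations, where $n/\theta^{1/3}\to\infty$. Trips form a Poisson process with a bounded density, which is active throughout the city and has net demand of bounded variation. They are split independently among firms with fixed shares $\rho_1\ge\dots\ge\rho_k$.

The dual of the mean rebalancing problem chooses a price $u(x,y)$ subject to $|\partial_1u|\le1$ and $|\partial_2u|\le1$. Its *slack set* is the set where at least one of these inequalities is strict. We call a city *regular* if it has a Lipschitz optimal flow that is rarely small, and its dual objective falls off at least quadratically around the optimum (Definition 2.1).

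Our main result (Theorem 4.2) is a dichotomy for regular cities:

$$
\text{PoF}\asymp\theta^{1/3}\sum_{i\ge2}\rho_i^{1/3}\ \text{ if the slack set has positive area},\qquad \text{PoF}=o(\theta^{1/3})\ \text{ otherwise}.
$$

Both cases contain open sets of demand densities (Proposition 3.1). In our open set for the first case, a generic density has exponentially decaying PoF for every fixed $n$ (Corollary 4.5).

The lower bound behind this result needs no regularity. Slack always forces a single fleet to pay order at least $\theta^{1/3}$ above its mean-demand cost, and it forces the same order for the door-to-door PoF along a sequence (Theorem 4.1).

Finally, we trace the cube root to flows that follow a single street direction. If both components of an optimal flow are rarely small, the door-to-door PoF is $O(\log^2\theta)$. With Euclidean distances, it suffices that the flow itself is rarely small (Proposition 4.6).

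### 1.2 Related Work

The PoF and its analysis through the dual program come from [14]. Later studies examine fragmentation using trip data [10, 17], and approximate formulas for Manhattan rebalancing distances appear in [5].

Our problem is also one of empirical optimal transport. For two uniform samples of size $\theta$ in the square, the matching cost has order $\sqrt{\theta\log\theta}$ [1]. On finite spaces, and more generally under Donsker conditions, fluctuations on the scale $\sqrt\theta$ are governed by the set of dual optima [6, 15]. Convergence rates for distinct distributions are given in [7, 11], and [7] observes that $\ell_p$ costs may behave worse than Euclidean ones for transport along a coordinate axis. Our effect lies below the $\sqrt\theta$ scale that these results resolve.

The closest work below that scale is by Xu [16], who determines the excess planar matching cost between distinct smooth densities for *squared* distance. For unsquared distance, Xu gives an example with excess $O(\log\theta)$ and leaves open how the distributions determine the leading order. For the Manhattan metric and Poisson samples, we identify the largest order that a regular instance can have and characterize when it is attained. In statistical terms, the plug-in transport cost then has bias of order $\theta^{-2/3}$.

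Several of our tools are borrowed. The flow formulation is Beckmann's (see [13]). A square-root gain competing with a quadratic loss is the usual source of cube roots in statistics [9]. The log-Lipschitz property of the exponential kernel is familiar from differential privacy and online learning [4, 8]. Whitney decompositions and dyadic chaining are standard. Proposition 4.6 adapts the linearization of [2, 3].

## 2 Setting and Preliminaries

### 2.1 Basic setting

**City Model**: Let $Q=[0,1]^2$. We write $|z|=|x|+|y|$ for $z=(x,y)$, and $|S|$ for the area of a set $S$. At resolution $n$, we divide $Q$ into $n^2$ equal square cells, with a station at the center of each. The map $\pi$ rounds each coordinate to the nearest station coordinate. *Door-to-door service* is the case $n=\infty$, where $\pi$ is the identity and $1/n=0$. A sequence of pairs $(\theta,n)$ is *fine* if $\theta\to\infty$ and $n/\theta^{1/3}\to\infty$.

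**Demand Model**: Trips $(p,q)$, from $p$ to $q$, form a Poisson process on $Q\times Q$ with intensity $\theta\Lambda(p,q)$. The *net demand* and the *activity* are

$$
m(z)=\int_Q\big(\Lambda(z,q)-\Lambda(q,z)\big)\,dq,\qquad s(z)=\int_Q\big(\Lambda(z,q)+\Lambda(q,z)\big)\,dq .
$$

We assume throughout that $\Lambda$ is bounded, that $s>0$ almost everywhere, and that $m$, extended by zero, has bounded variation on $\mathbb R^2$. Every positive $C^1$ density qualifies. Constants $c,C>0$ depend only on $\Lambda$ and on any subscripts they carry.

Let $N_\theta=\sum_{(p,q)}(\delta_p-\delta_q)$ be the realized imbalance, and let $\xi=\xi_\theta=N_\theta-\theta m$. We write $\langle g,\mu\rangle=\int g\,d\mu$. For bounded $g$, the variable $\langle g,\xi\rangle$ is centered, and for $j\ge2$ its $j$th cumulant is $\theta\iint(g(p)-g(q))^j\Lambda$. Hence

$$
\mathbb E\langle g,\xi\rangle^2\le C\theta\|g\|_2^2,\qquad \mathbb E\,e^{t\langle g,\xi\rangle}\le e^{Ct^2\theta\|g\|_2^2}\quad(|t|,|g|\le1),\qquad \mathbb E\,|\xi|(S)\le C\theta|S|, \tag{1}
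$$

where $|\xi|$ is the total variation measure.

**Supply and Rebalancing**: Let $\mathcal L$ be the set of *prices*, that is, Lipschitz functions $\varphi$ on $Q$ with $|\partial_1\varphi|,|\partial_2\varphi|\le1$. By duality, the minimum cost of rebalancing an imbalance $\mu$ on the station network is

$$
RC_n(\mu)=\max_{\varphi\in\mathcal L}\,\langle\varphi\circ\pi,\mu\rangle .
$$

The *loss* of a price is $L_n(\varphi)=RC_n(m)-\langle\varphi\circ\pi,m\rangle\ge0$. We write $RC$ and $L$ when $n=\infty$.

A price $u$ is *optimal* if $L(u)=0$, and its *slack set* is $\{\min_i|\partial_iu|<1\}$. An *optimal flow* is an integrable vector field $v$ such that $\int|v|=RC(m)$ and $\int v\cdot\nabla\varphi=\langle\varphi,m\rangle$ for all Lipschitz $\varphi$. For optimal $u$ and $v$ we have $v_i\,\partial_iu=|v_i|$ almost everywhere, so

$$
L(\varphi)=\sum_{i=1}^2\int_Q|v_i|\,|\partial_i(\varphi-u)| . \tag{2}
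$$

In particular, no vehicles flow in a direction where the price has slack.

**Definition 2.1** (**Regular city**). The city is *regular* if it has an optimal price $u$ and an optimal flow $v$ such that:

- (R1) $v$ is Lipschitz;
- (R2) $|\{|v|\le t\}|\le Ct$ for all $t>0$;
- (R3) $\min_{a\in\mathbb R}\|\varphi-u-a\|_2^2\le C\,L(\varphi)$ for all $\varphi\in\mathcal L$.

Condition (R2) allows the flow to vanish along curves, but excludes whole districts with no flow. Condition (R3) makes $u$ unique up to a constant, so a regular city is not dual-degenerate.

### 2.2 The Price of Fragmentation

There are $k\ge2$ firms with shares $\rho_1\ge\dots\ge\rho_k>0$ summing to one. Each trip independently chooses firm $i$ with probability $\rho_i$. The imbalance $N^i$ of that firm then has the law of $N_{\rho_i\theta}$.

**Definition 2.2** (**Price of Fragmentation** [14]). $\gamma_n^\theta=\mathbb E\big[\sum_iRC_n(N^i)-RC_n(N_\theta)\big]$.

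This is nonnegative because $RC_n$ is subadditive. It can be expressed through the *excess cost* of a single fleet, $b_n(\theta)=\mathbb E\,RC_n(N_\theta)-\theta RC_n(m)\ge0$:

$$
\gamma_n^\theta=\sum_ib_n(\rho_i\theta)-b_n(\theta). \tag{3}
$$

For $t>0$ define

$$
\Phi(t)=\mathbb E\sup_{\varphi\in\mathcal L}\big[\langle\varphi\circ\pi,\xi_\theta\rangle-t\theta L_n(\varphi)\big].
$$

The function $\Phi$ is nonnegative, nonincreasing and convex, and $\Phi(1)=b_n(\theta)$.

We next compare the station model with the continuum. Let $\mathcal L_n$ consist of the prices that are bilinear between neighboring stations and constant in the normal direction beyond the outermost stations. Set $\mathcal L_\infty=\mathcal L$. Any station values that differ by at most $1/n$ between neighbors interpolate to a member of $\mathcal L_n$. The suprema defining $RC_n$ and $\Phi$ may therefore be restricted to $\mathcal L_n$. Let $[\psi]_n$ be the function obtained by averaging $\psi$ over each cell, with $[\psi]_\infty=\psi$.

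**Proposition 2.3.** *If $\varphi\in\mathcal L_n$, then $L(\varphi)\le L_n(\varphi)+Cn^{-2}$. If $\psi\in\mathcal L$, then $[\psi]_n=\varphi\circ\pi$ for some $\varphi\in\mathcal L_n$ with $L_n(\varphi)\le L(\psi)+Cn^{-2}$.*

*Proof.* Suppose $|g|\le2/n$ and $g$ has mean zero on each square of a grid of mesh $1/n$. Subtracting the mean of $m$ on each square and applying the Poincaré inequality for functions of bounded variation gives $|\langle g,m\rangle|\le Cn^{-2}$.

This applies to $g=\psi-[\psi]_n$. It also applies to $g=\varphi-\varphi\circ\pi$ for $\varphi\in\mathcal L_n$, on the grid whose vertices are the stations, continued beyond $Q$. Indeed, the mean of a bilinear function on a square is the mean of its corner values.

Averages of $\psi$ on adjacent cells differ by at most $1/n$, so $[\psi]_n$ has the stated form. The two estimates now give $|RC_n(m)-RC(m)|\le Cn^{-2}$, and both claims follow. ∎

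Along a fine sequence, the resulting errors $\theta n^{-2}$ are $o(\theta^{1/3})$.

## 3 Warm up: Price of Fragmentation in a City with a Watershed

Consider a city whose empty vehicles leave a tilted curve $x=r(y)$, the *watershed*. On one side they travel due west. On the other side they travel east, and some also travel north. Each street west of the watershed then balances its own supply and demand on average.

A heuristic explains the exponent. Group the western streets into bands of height $\varepsilon$, so that a band has a random imbalance of order $\sqrt{\theta\varepsilon}$. Evening out the streets of a band requires north–south travel, at a cost of about $\varepsilon\sqrt{\theta\varepsilon}$. The remaining imbalance is absorbed by moving that piece of the watershed a distance $d\approx(\theta\varepsilon)^{-1/2}$, at a cost of about $\theta\varepsilon d^2\approx1$. The total over all bands is $\sqrt{\theta\varepsilon}+1/\varepsilon$, whose minimum has order $\theta^{1/3}$.

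Section 4 proves this rate. Here we show that such cities exist and are stable under perturbation.

**Proposition 3.1.** *There are nonempty open sets $\mathcal U,\mathcal V\subset C^1(Q\times Q)$ of positive densities, all giving regular cities, such that:*

- *for $\Lambda\in\mathcal U$, the slack set has positive area;*
- *for $\Lambda\in\mathcal V$, the slack set is empty and $|\{\min_i|v_i|\le t\}|\le Ct$ for all $t>0$.*

*Proof.* The linear map $\Lambda\mapsto m$ is continuous in $C^1$. Every mean-zero $m\in C^1(Q)$ arises from the positive density $\Lambda(p,q)=1+\|m\|_\infty+(m(p)-m(q))/2$. It therefore suffices to find open sets of mean-zero $m$.

Fix a smooth probability density $\chi$ on $[0,1]$. Set $M(x,y)=\int_0^xm(x',y)\,dx'$ and $P(y)=-\int_0^yM(1,y')\,dy'$, and define

$$
v_1(x,y)=M(1,y)\int_0^x\chi-M(x,y),\qquad v_2(x,y)=P(y)\chi(x).
$$

Then $-\operatorname{div}v=m$, and $v$ has zero normal component on $\partial Q$. Both $v$ and $P$ depend continuously on $m$ in $C^1$. If $m=-\operatorname{div}v^0$, where $v_2^0=y(1-y)\chi(x)$ and $v^0_1$ vanishes at $x=0,1$, these formulas return $v=v^0$ and $P=y(1-y)$.

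For $\mathcal U$, take $\chi$ supported in $[1/2,1]$ and

$$
v_1^0=x(1-x)(x-r_0(y)),\qquad r_0(y)=(2-y)/5 .
$$

The zeros of $v_1^0(\cdot,y)$ and of $y(1-y)$ are simple. So for $m$ close to $-\operatorname{div}v^0$, the function $v_1(\cdot,y)$ vanishes exactly at $0$, $r(y)$ and $1$, where $r$ is $C^1$-close to $r_0$. It has the sign of $x-r(y)$, and

$$
|v_1|\ge c\operatorname{dist}(x,\{0,r(y),1\}),\qquad P\ge c\,y(1-y).
$$

Let $u=|x-r(y)|+r(y)+y$. East of the watershed $\nabla u=(1,1)$. West of it $\nabla u=(-1,1+2r')$, with $1+2r'$ close to $3/5$. Thus $u\in\mathcal L$ and $v\cdot\nabla u=|v|$, so both $u$ and $v$ are optimal. The slack set is the western region.

For $\mathcal V$, take $\chi=1$ and $v_1^0=x(1-x)$. For nearby $m$ we have $v_1\ge c\,x(1-x)$ and $v_2\ge c\,y(1-y)$, and $u=x+y$ is optimal.

It remains to check (R3) in both cases. On a probability space, suppose $0\le g\le2$ and the weight $w\ge0$ satisfies $\mathbb P(w\le t)\le Ct$. Then $\int g\le2Ct+t^{-1}\int wg$ for all $t>0$, so

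$$
\Big(\int g\Big)^2\le8C\int wg .
$$

Let $h=\varphi-u$ and $\hat h(y)=\int h(x,y)\chi(x)\,dx$. Apply this inequality on each row with $w=|v_1|$, and under the measure $\chi(x)\,dx\,dy$ with $w=P$. We obtain

$$
|h(x,y)-\hat h(y)|^2\le C\int_0^1(|v_1||\partial_1h|)(x',y)\,dx',\qquad |\hat h(y)-\hat h(0)|^2\le C\int_Q|v_2||\partial_2h| .
$$

By (2), $\|h-\hat h(0)\|_2^2\le CL(\varphi)$. ∎

## 4 Price of Fragmentation: The General City Setting

A general slack set need not be bounded by a watershed, or by any curve. Our lower bound avoids its geometry by smoothing the optimal price, so that the slack of the smoothed price itself supplies feasible perturbations.

**Theorem 4.1** (**Slack forces a cube root**). *Let $u$ be any optimal price in a city that need not be regular, and put*

$$
D=\max_{i}\int_Qs\,\big(1-(\partial_iu)^2\big)^2 .
$$

*Then:*

- *along every fine sequence, $\liminf b_n(\theta)/\theta^{1/3}\ge cD^{4/3}$;*
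- *if the slack set of $u$ has positive area, then $D>0$ and $\limsup_{\theta\to\infty}\gamma_\infty^\theta/\theta^{1/3}>0$.*

*Proof.* Assume that $D>0$ and that the maximum is attained at $i=2$. Let $\varepsilon=t\theta^{-1/3}$ with $t>0$ fixed. Extend $u$ to a 1-Lipschitz function on $\mathbb R^2$, and set

$$
\bar u=K*u,\qquad K(z)=(2\varepsilon)^{-2}e^{-|z|/\varepsilon}.
$$

*Smoothing has a small loss.* The function $G(z)=\langle u(\cdot+z),m\rangle$ has gradient $\int\nabla u(z')\,m(z'-z)\,dz'$. This gradient is Lipschitz in $z$, because $m$ has bounded variation. Since $K$ is even,

$$
L(\bar u)=G(0)-\int KG\le C\varepsilon^2 .
$$

*Smoothing creates feasible directions.* Let $w_i=1-|\partial_i\bar u|$. We have $|\partial_jK|=K/\varepsilon$ almost everywhere, and $1\pm\partial_i\bar u$ is the convolution of $K$ with the nonnegative function $1\pm\partial_iu$. Hence $|\partial_j\partial_i\bar u|\le w_i/\varepsilon$. Mixed derivatives commute, so

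$$
|\partial_i\partial_j\bar u|\le\min(w_i,w_j)/\varepsilon .
$$

The function $a=1-(\partial_2\bar u)^2$ therefore satisfies $0\le a\le2w_2$ and $|\partial_ia|\le2w_i/\varepsilon$.

Let $f_j(y)$ be one quarter of the distance from $y$ to the complement of $[j\varepsilon,(j+1)\varepsilon]$. For any choice of signs, $h=\sum_j\pm f_j\,a$ satisfies

$$
|\partial_1h|\le w_1/4,\qquad|\partial_2h|\le3w_2/4 .
$$

Both $\bar u+h$ and $\bar u-h$ are thus prices. As $L$ is affine and nonnegative on $\mathcal L$, we get $L(\bar u+h)\le2L(\bar u)$.

Put $g_j=[f_ja]_n$ and $X_j=\langle g_j,\xi\rangle$. Choose the $j$th sign to be that of $X_j$, and apply Proposition 2.3 to $\bar u+h$. Since $\langle[\bar u]_n,\xi\rangle$ is centered,

$$
b_n(\theta)\ge\sum_j\mathbb E|X_j|-C\theta(\varepsilon^2+n^{-2}). \tag{4}
$$

*The gain.* For large $\theta$, each $g_j$ is bounded by $\varepsilon/8$ and supported in a band of height $3\varepsilon$. It differs from $f_ja$ by $O(1/n)=o(\varepsilon)$. The variance of $X_j$ is

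$$
\sigma_j^2=\theta\int g_j^2s-2\theta\iint g_j(p)g_j(q)\Lambda=\theta\int g_j^2s+O(\theta\varepsilon^4).
$$

The periodic function $\varepsilon^{-2}\sum_jf_j^2$ converges weak-* to its mean $1/192$. Also $a^2s\to(1-(\partial_2u)^2)^2s$ in $L^1(Q)$. Consequently

$$
\sum_j\sigma_j^2=\theta\varepsilon^2\big(D/192+o(1)\big).
$$

The cumulant formula gives $\mathbb EX_j^4\le3\sigma_j^4+\varepsilon^2\sigma_j^2\le C\theta\varepsilon^3\sigma_j^2$. By Hölder's inequality,

$$
\mathbb E|X_j|\ge\sigma_j^3/(\mathbb EX_j^4)^{1/2}\ge c\,\sigma_j^2(\theta\varepsilon^3)^{-1/2}.
$$

Substituting in (4) yields $\liminf b_n(\theta)/\theta^{1/3}\ge cD\sqrt t-Ct^2$. Taking $t$ to be a small multiple of $D^{2/3}$ proves the first claim.

For the second claim, $D>0$ because $s>0$ almost everywhere. Let $B(\theta)=b_\infty(\theta)/\theta$. Thinning and Jensen's inequality show that $B$ is nonincreasing. The law of large numbers gives $B(\theta)\to0$, since $\mathcal L$ is compact modulo constants. By (3),

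$$
\gamma_\infty^\theta/\theta\ge B(\rho_1\theta)-B(\theta).
$$

If $\gamma_\infty^\theta=o(\theta^{1/3})$, summing over the market sizes $\theta\rho_1^{-j}$, $j\ge1$, gives $B(\theta)=o(\theta^{-2/3})$. This contradicts the first claim. ∎

We now state the main result.

**Theorem 4.2** (**Cube-root dichotomy**). *Given a regular city and fixed market shares, the following hold along every fine sequence.*

- *If the slack set has positive area, then for all large $\theta$,*
$$
c\,\theta^{1/3}\sum_{i\ge2}\rho_i^{1/3}\ \le\ \gamma_n^\theta\ \le\ C\,\theta^{1/3}\sum_{i\ge2}\rho_i^{1/3},\qquad c\,\theta^{1/3}\le b_n(\theta)\le C\,\theta^{1/3}.
$$
*The constants depend only on $\Lambda$.*
- *If the slack set has zero area, then $\gamma_n^\theta$ and $b_n(\theta)$ are $o(\theta^{1/3})$.*

The proof needs an upper bound on $b_n$, and it needs to rule out cancellation in (3). Both follow from a reduction of the noise to about $\theta^{1/3}$ regional totals.

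For $\varphi\in\mathcal L_n$, let $h$ be $\varphi-u$ minus its mean, and let $H=h\circ\pi$. By (R3),

$$
\|H\|_2^2\le C\big(L(\varphi)+n^{-2}\big).
$$

We may replace $\varphi\circ\pi$ by $H$ in the definition of $\Phi$, because $\langle1,\xi\rangle=0$ and $\langle u\circ\pi,\xi\rangle$ is centered. For a partition $\mathcal P$ of $Q$, let $H^{\mathcal P}$ be obtained by averaging $H$ over each part.

**Lemma 4.3.** *Consider a regular city and a fine sequence, and fix $\kappa>0$. For large $\theta$ there are a deterministic partition $\mathcal P$ of $Q$ and a deterministic map $T:\mathcal L_n\to[0,C]$ with the following properties.*

1. *$\mathcal P$ has at most $C\theta^{1/3}/\kappa$ parts, each of area at least $c_\kappa\theta^{-7/15}$.*
2. *Fix $\delta>0$ and $\rho\in(0,1]$, and let $\zeta=\rho^{-1/2}\xi_{\rho\theta}$. There are random variables $Y,Z\ge0$, with $\mathbb EY^2\le C\kappa\theta^{2/3}$ and $\mathbb EZ=o(\theta^{1/3})$, such that for all $\varphi\in\mathcal L_n$,*
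$$
|\langle H-H^{\mathcal P},\zeta\rangle|\le\delta\theta L(\varphi)+Y\sqrt{T(\varphi)}+Z .
$$
3. *If the slack set has zero area, then $T\le\eta+C_\eta L$ for every $\eta>0$.*

The proof is in Appendix A. The regional totals are handled by the Cauchy–Schwarz inequality: for any signed measure $\mu$,

$$
|\langle H^{\mathcal P},\mu\rangle|\le\|H\|_2\Big(\sum_{B\in\mathcal P}\frac{\mu(B)^2}{|B|}\Big)^{1/2}\le\delta\theta\big(L(\varphi)+n^{-2}\big)+\frac C{\delta\theta}\sum_{B\in\mathcal P}\frac{\mu(B)^2}{|B|}. \tag{5}
$$

Take $\mu=\zeta=\xi$ and $\delta=t/3$. With (1), Proposition 2.3 and Lemma 4.3, this gives, for fixed $t>0$,

$$
\Phi(t)\le\frac{C\theta^{1/3}}{t\kappa}+\mathbb E\sup_{\varphi\in\mathcal L_n}\Big[Y\sqrt{T(\varphi)}-\frac{t\theta}3L(\varphi)\Big]+o(\theta^{1/3}). \tag{6}
$$

Choosing $\kappa=1$ shows that $\Phi(t)\le C_t\theta^{1/3}$ for large $\theta$. Since $\Phi$ is nonnegative, nonincreasing and convex, its slope on $[t,\infty)$ is at most $2\Phi(t/2)/t$ in absolute value. Thus

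$$
\Phi\text{ is bounded by }C_t\theta^{1/3}\text{ and is }C_t\theta^{1/3}\text{-Lipschitz on }[t,\infty). \tag{7}
$$

**Lemma 4.4.** *In a regular city, for fixed $\rho\in(0,1]$ and along every fine sequence,*

$$
b_n(\rho\theta)=\sqrt\rho\;\Phi(\sqrt\rho)+o(\theta^{1/3}).
$$

*In particular, $b_n(\rho\theta)\ge\sqrt\rho\,b_n(\theta)-o(\theta^{1/3})$.*

*Proof.* With $\zeta=\rho^{-1/2}\xi_{\rho\theta}$, we have

$$
b_n(\rho\theta)/\sqrt\rho=\mathbb E\sup_{\varphi\in\mathcal L_n}\big[\langle H,\zeta\rangle-\sqrt\rho\,\theta L_n(\varphi)\big].
$$

We fix $\kappa$ and couple $\zeta$ with $\xi$ on the partition $\mathcal P$.

Let $\omega(\lambda)$ be the least mean squared difference over couplings of $\mathrm{Poisson}(\lambda)-\lambda$ and $\rho^{-1/2}(\mathrm{Poisson}(\rho\lambda)-\rho\lambda)$. Then $\omega(\lambda)\le2\lambda$. After division by $\sqrt\lambda$, both variables have variance one and converge in law to a standard normal as $\lambda\to\infty$. They therefore converge in quadratic Wasserstein distance, and $\omega(\lambda)=o(\lambda)$.

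The numbers of trips from $B$ to $B'$, for $B,B'\in\mathcal P$, are independent Poisson variables with means $\lambda_{BB'}\le C\theta|B||B'|$. Since $\theta|B||B'|\ge c_\kappa\theta^{1/15}\to\infty$, we have $\omega(\lambda_{BB'})=o(\theta|B||B'|)$ uniformly in $B,B'$.

Couple these counts optimally and independently across pairs, and then draw the trip locations given the counts. The difference $(\xi-\zeta)(B)$ is a sum of independent centered errors, so its second moment is $o(\theta|B|)$ uniformly in $B$. For $\mu=\xi-\zeta$ and fixed $\delta$, the last term of (5) thus has expectation $o(\theta^{1/3})$. Applying Lemma 4.3 to both $\xi$ and $\zeta$ gives

$$
\mathcal E:=\mathbb E\sup_{\varphi\in\mathcal L_n}\big[|\langle H,\xi-\zeta\rangle|-3\delta\theta L_n(\varphi)\big]\le C\sqrt\kappa\,\theta^{1/3}+o(\theta^{1/3}).
$$

For $\delta<\sqrt\rho/6$, subadditivity of the supremum yields

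$$
\Phi(\sqrt\rho+3\delta)-\mathcal E\ \le\ b_n(\rho\theta)/\sqrt\rho\ \le\ \Phi(\sqrt\rho-3\delta)+\mathcal E .
$$

Use (7), let $\theta\to\infty$, and then let $\delta,\kappa\to0$. The last assertion follows from $\Phi(\sqrt\rho)\ge\Phi(1)$. ∎

*Proof of Theorem 4.2.* By (7), $b_n(\theta)\le C\theta^{1/3}$. The sequence $(\rho_i\theta,n)$ is also fine, so each estimate for $b_n(\theta)$ applies to $b_n(\rho_i\theta)$ as well.

Suppose the slack set has positive area. Theorem 4.1 gives $b_n(\theta)\ge c\theta^{1/3}$. By (3) and Lemma 4.4,

$$
\gamma_n^\theta=\sum_i\big(b_n(\rho_i\theta)-\rho_ib_n(\theta)\big)\ge\sum_i(1-\sqrt{\rho_i})\,b_n(\rho_i\theta)-o(\theta^{1/3}).
$$

Since $\rho_i\le1/2$ for $i\ge2$, the lower bound follows.

For the upper bound, the firms $i\ge2$ contribute at most $C\sum_{i\ge2}(\rho_i\theta)^{1/3}$ to (3). As $1-\rho_1\le\sum_{i\ge2}\rho_i^{1/3}$, it remains to show that

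$$
b_n(\rho_1\theta)-b_n(\theta)\le C(1-\rho_1)\theta^{1/3}+o(\theta^{1/3}).
$$

This is immediate if $\rho_1\le1/2$. Otherwise Lemma 4.4 bounds the left side by $\Phi(\sqrt{\rho_1})-\Phi(1)+o(\theta^{1/3})$, and we apply (7) with $t=1/2$.

Now suppose the slack set has zero area. Part 3 of Lemma 4.3 gives

$$
Y\sqrt T\le Y\sqrt\eta+\theta L/3+C_\eta Y^2/\theta .
$$

By (6), $\limsup b_n(\theta)/\theta^{1/3}\le C/\kappa+C\sqrt{\kappa\eta}$. Let $\eta\to0$ and then $\kappa\to\infty$. The claim for $\gamma_n^\theta$ follows from (3). ∎

Condition (R3) cannot simply be dropped. The flow $v=(x(1-x),0)$ satisfies (R1) and (R2), but both $x+y$ and $x-y$ are optimal prices. For positive $\Lambda$ with this flow, $b_\infty(\theta)\ge\mathbb E|\langle y,\xi\rangle|\ge c\sqrt\theta$ for large $\theta$.

The cube-root regime is generically invisible in the limit taken with fixed stations.

**Corollary 4.5.** *For every $\Lambda$ in a dense $G_\delta$ subset of $\mathcal U$, the price $\gamma_n^\theta$ decays exponentially in $\theta$ for each fixed finite $n$, while $\gamma_n^\theta=\Theta(\theta^{1/3})$ along every fine sequence.*

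*Proof.* For fixed $n$, the cost $RC_n$ is a maximum of finitely many linear forms in the vector of net station demands. It is locally linear away from finitely many hyperplanes. The map from $\Lambda$ to this vector is linear, continuous and onto the sum-zero vectors, so the exceptional densities form a closed nowhere dense set. Remove these sets for all $n$, and apply Baire's theorem.

For a remaining density we argue as in [14]. By a Chernoff bound, the station vector of $N_\theta/\theta$ leaves the neighborhood of linearity with exponentially small probability. By Cauchy–Schwarz, $b_n(\theta)$ is exponentially small, and hence so is $\gamma_n^\theta$. The second claim is Theorem 4.2. ∎

Our last result shows that the cube root disappears when the mean flow can absorb noise in every direction.

**Proposition 4.6** (**Logarithmic regime**). *For door-to-door service, $\gamma_\infty^\theta=O(\log^2\theta)$ under either of the following conditions:*

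- *some optimal flow satisfies $|\{\min_i|v_i|\le t\}|\le Ct$ for all $t>0$, as happens on $\mathcal V$;*
- *the metric is replaced by the Euclidean one, and some optimal flow for that metric satisfies (R2).*

The proof is in Appendix A.

## 5 Insights and Policy Recommendations

### 5.1 Insights

On a fixed network, growth of the PoF is associated with exactly balanced clusters [14], and exact balance is a coincidence. In the city of Section 3 the optimization produces the balance, because the watershed settles wherever it makes each western street self-sufficient. Perturbing the demand only moves the watershed.

One remedy proposed in [14] is to aggregate pickup locations. In a regular city with slack, aggregation onto a uniform grid cannot change the order of the PoF while the number of stations remains much larger than $\theta^{2/3}$. This holds even when every station handles a growing number of trips.

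In the same cities, $k$ equal firms cost order $k^{2/3}\theta^{1/3}$. An entrant with a small share $\rho$ adds order $(\rho\theta)^{1/3}$, or $(\rho\theta)^{-2/3}$ for each trip that it serves. In both statements the shares are fixed before the market grows.

### 5.2 Extensions

We have not shown that $\gamma_n^\theta/\theta^{1/3}$ converges, and we have not treated resolutions $n\to\infty$ with $n=O(\theta^{1/3})$. Regular cities contain open sets, but we do not know whether they are typical. For cities that are not regular, our lower bound on the PoF itself holds only along a sequence. Whether measured demand has a substantial slack set is an empirical question that we leave open.

## 6 Conclusions

When stations are refined along with the market, a unique dual optimum no longer makes fragmentation harmless. In regular cities with Manhattan distances, the deciding condition is whether the gradient of the optimal price is a corner of $[-1,1]^2$ almost everywhere. When it is not, the Price of Fragmentation at fine resolution grows like the cube root of the market size, and this happens on an open set of demands.

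## A Proofs of Results

### A.1 Proof of Lemma 4.3

The measure $\zeta$ satisfies (1). Its variance bound holds with the same constant as for $\xi$, and the other two bounds hold with constants that depend on $\rho$. Every term that we place in $Z$ below is independent of $\varphi$.

**Step 1: squares adapted to the flow.** Choose $A\ge1$ to bound both $\|v\|_\infty$ and the Lipschitz constant of $v$, using the maximum norm on $\mathbb R^2$. Let $\ell_0$ be the power of two in $(\theta^{-1/5}/2,\theta^{-1/5}]$.

Call a dyadic square of side $\ell$ *active* if $\max_i|v_i|\ge2A\ell$ at its center. Subdivide $Q$ dyadically, stopping at active squares or at side $\ell_0$. For a final square $S$ of side $\ell=\ell_S$, let $S^*$ be the concentric square of side $2\ell$, intersected with $Q$.

The parent of $S$ is not active, so $\max_i|v_i|\le6A\ell$ on $S^*$. By (R2), there are at most $C/\ell$ final squares of side $\ell$. Consequently

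$$
\sum_{S:\,\ell_S\le t}\ell_S^{4/3}\le Ct^{1/3}\qquad(0<t\le1). \tag{8}
$$

If $S$ is active, one component of $v$ has constant sign and magnitude at least $A\ell$ on $S^*$. So $|v|$ is comparable to $\ell$ there, and the sets $S^*$ of active squares have bounded overlap.

By symmetry, we describe each active square $S=I\times J$ as if $v_1\ge A\ell$ on $S^*$. Then $u=x+g(y)$ on $S^*$ for some Lipschitz $g$. Cut $S$ into horizontal *blocks* of height $\beta$, where $\beta$ is the largest power of two not exceeding $\kappa(\theta\ell)^{-1/3}$. For large $\theta$ we have $\beta\le\ell$, because $\theta\ell_0^4\to\infty$.

Let $\mathcal P$ consist of all blocks and all inactive final squares. By (8), there are at most $C\theta^{1/3}/\kappa$ blocks, and each has area at least $c\kappa\ell_0^{2/3}\theta^{-1/3}$. There are at most $C\theta^{1/5}$ inactive squares, each of area $\ell_0^2$. This proves part 1.

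**Step 2: variation of prices.** Let $\nu$ be the Stieltjes measure of the one-dimensional rounding map $\pi$. It is Lebesgue measure if $n=\infty$. Along every horizontal or vertical line, $|dH|\le2\nu$. For large $\theta$ we have $1/n\le\ell_0$, so $\nu(I),\nu(J)\le2\ell$ and $\pi(S)\subset S^*$.

For finite $n$ and $\varphi\in\mathcal L_n$, the function $y\mapsto1-\partial_1\varphi(x,y)$ is nonnegative and affine between station rows. A point $y$ is at most halfway from $\pi y$ to the next row. Hence

$$
1-\partial_1\varphi(x,\pi y)\le2\big(1-\partial_1\varphi(x,y)\big), \tag{9}
$$

which also holds trivially for $n=\infty$. If $S$ is active, then $1-\partial_1\varphi=|\partial_1h|$ on $S^*$. Therefore

$$
V_S:=\int_J\operatorname{Var}_IH(\cdot,y)\,dy\le2\int_{S^*}|\partial_1h|,\qquad\sum_{S\text{ active}}\ell_SV_S\le CL(\varphi), \tag{10}
$$

where $\operatorname{Var}$ denotes total variation. The second inequality uses (2) and bounded overlap.

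Let $\bar H_S(y)$ be the average of $H(\cdot,y)$ over $I$, and define

$$
T(\varphi)=\sum_{S\text{ active}}\ell_S^{1/3}\operatorname{Var}_J\bar H_S .
$$

Since $\operatorname{Var}_J\bar H_S\le4\ell$, (8) gives $T\le C$.

Suppose now that the slack set has zero area, so that $|g'|=1$ almost everywhere. The argument for (9), applied to $x\mapsto1-g'(y)\,\partial_2\varphi(x,y)$, gives

$$
\operatorname{Var}_J\bar H_S\le\frac2\ell\int_{S^*}|\partial_2h| .
$$

Using this bound for $\ell>t$, and (8) for $\ell\le t$, we get

$$
T\le Ct^{1/3}+Ct^{-2/3}\int_Q|\nabla h| .
$$

Since $|\partial_iu|=1$ almost everywhere, $|\nabla h|=-\nabla u\cdot\nabla h$. For any smooth vector field $\Psi$ compactly supported in the interior of $Q$, integration by parts and (R3) give

$$
\int_Q|\nabla h|\le2\|\nabla u-\Psi\|_1+\|\operatorname{div}\Psi\|_2\|h\|_2\le2\|\nabla u-\Psi\|_1+C_\Psi\sqrt{L(\varphi)} .
$$

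Choose $t$ small and then $\Psi$ close to $\nabla u$. This yields $T\le\eta/2+C_\eta\sqrt L$, and part 3 follows.

It remains to prove part 2. We use the following identity. On a rectangle $R=[x_0,x_1]\times J'$, define

$$
W(x)=\zeta([x_0,x]\times J')-\frac{x-x_0}{x_1-x_0}\,\zeta(R).
$$

If $f(x)$ has mean zero on $[x_0,x_1]$ and $|df|\le2\nu$, then

$$
\langle f\mathbf 1_R,\zeta\rangle=-\int W\,df . \tag{11}
$$

This is integration by parts, since almost surely $W$ has no jump at an atom of $\nu$. Each $W(x)$ is the pairing of $\zeta$ with a function bounded by one and supported in $R$, so (1) applies to it. The same statements hold with the coordinates exchanged.

**Step 3: noise along the flow.** On an active square let $F=H-\bar H_S$. Cut $S$ into strips $I\times J'$ of height $\tau$, the power of two in $(\theta^{-3/4}/2,\theta^{-3/4}]$. On each strip let $F_{J'}(x)$ be the vertical average of $F$.

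We have $|F-F_{J'}|\le4\nu(J')$ on the strip. Replacing $F$ by these averages therefore changes its pairing with $\zeta$ by at most $\sum_{J'}4\nu(J')\,|\zeta|(I\times J')$. This has expectation at most $C_\rho\theta\tau\ell^2$. The sum over all squares has expectation $O(\theta^{1/4})$, and we place it in $Z$.

Each $F_{J'}$ has mean zero and satisfies $|dF_{J'}|\le2\nu$. By (11), for any $\alpha>0$,

$$
|\langle F_{J'}\mathbf 1_{I\times J'},\zeta\rangle|\le\alpha\theta\ell\tau\operatorname{Var}_IF_{J'}+2\int_I\big(|W|-\alpha\theta\ell\tau\big)_+\,d\nu .
$$

Since $\sum_{J'}\tau\operatorname{Var}_IF_{J'}\le V_S$, (10) shows that the first terms sum to at most $C\alpha\theta L(\varphi)$. We choose $\alpha=\delta/C$.

For the second terms, the exponential bound in (1) gives

$$
\mathbb E\big(|W|-\alpha\theta\ell\tau\big)_+\le C_{\delta,\rho}\,e^{-c_{\delta,\rho}\theta\ell\tau},\qquad\text{where }\ \theta\ell\tau\ge\theta^{1/20}/4 .
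$$

The number of strips is polynomial in $\theta$, so these terms have total expectation $o(1)$. We place them in $Z$.

**Step 4: noise across the flow.** On an active square, it remains to treat $\bar H_S-H^{\mathcal P}$. This is a function of $y$ with mean zero on each block. Apply (11) vertically on each block, and let $W_S(y)$ denote the resulting process on $J$. By (1),

$$
\mathbb EW_S(y)^2\le C\theta\ell\beta\le C\kappa(\theta\ell)^{2/3}.
$$

By Cauchy–Schwarz and $|d\bar H_S|\le2\nu$, the total contribution is at most

$$
\sum_{S\text{ active}}\int_J|W_S|\,|d\bar H_S|\le Y\sqrt{T(\varphi)},\qquad Y^2:=2\sum_{S\text{ active}}\ell_S^{-1/3}\int_JW_S^2\,d\nu .
$$

By (8), $\mathbb EY^2\le C\kappa\theta^{2/3}\sum_S\ell_S^{4/3}\le C\kappa\theta^{2/3}$.

**Step 5: inactive squares.** Let $S$ be an inactive final square. For $j\ge0$, divide $S^*$ dyadically into $4^j$ congruent rectangles. For $z\in S$, let $H_j(z)$ be the value of $h$ at the center of the rectangle containing $\pi z$. Set $H_{-1}=H^{\mathcal P}$.

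The difference $H_j-H_{j-1}$ is bounded by $C\ell_02^{-j}$, and it is constant on each of at most $4^j$ deterministic pieces of $S$. By (1) and Cauchy–Schwarz, the sum of $|\zeta(\text{piece})|$ over these pieces has expectation at most $C2^j\ell_0\sqrt\theta$. Each level thus contributes at most $C\ell_0^2\sqrt\theta$ to the expected supremum over $\varphi$.

At $j=\lceil\log_2\theta\rceil$, the remainder $H-H_j$ contributes at most $C\ell_0\theta^{-1}|\zeta|(S)$. Hence

$$
\mathbb E\sup_\varphi|\langle(H-H^{\mathcal P})\mathbf 1_S,\zeta\rangle|\le C_\rho\,\ell_0^2\sqrt\theta\,\log\theta .
$$

There are at most $C/\ell_0$ such squares, so the total is $O(\theta^{3/10}\log\theta)=o(\theta^{1/3})$. Placing these suprema in $Z$ completes the proof. ∎

### A.2 Proof of Proposition 4.6

Integrating along segments from $p$ to a uniformly chosen point of $Q$ gives the standard representation

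$$
h(p)-\int_Qh=\int_Q\Gamma(z,p)\cdot\nabla h(z)\,dz,\qquad|\Gamma(z,p)|\le C/|z-p|,
$$

for Lipschitz $h$ (compare [12, Lemma 7.16]). Since $\xi$ has total mass zero, $\langle h,\xi\rangle=\int w\cdot\nabla h$, where $w(z)=\langle\Gamma(z,\cdot),\xi\rangle$.

Write $w=w'+w''$, where $w'$ is the contribution from $|z-p|\le1/\theta$. By (1), for $\theta\ge2$,

$$
\mathbb E|w'(z)|\le C,\qquad\mathbb E|w''(z)|^2\le C\theta\log\theta .
$$

Take $h=\varphi-u$. In the Manhattan case, (2) and $|\partial_ih|\le2$ give, uniformly in $\varphi$,

$$
\langle h,\xi\rangle-\theta L(\varphi)\le2\int|w'|+2\sum_i\int\big(|w_i''|-\theta|v_i|\big)_+ .
$$

Since $(a-t)_+\le\min(a,a^2/t)$ for $a\ge0$ and $t>0$,

$$
b_\infty(\theta)\le C+C\sum_i\int_Q\min\Big(\sqrt{\theta\log\theta},\ \frac{\log\theta}{|v_i|}\Big)=O(\log^2\theta).
$$

The last step integrates the assumed bound on $|\{|v_i|\le t\}|$.

In the Euclidean case, write $\|\cdot\|$ for the Euclidean norm. Prices satisfy $\|\nabla\varphi\|\le1$, and $\nabla u=v/\|v\|$ almost everywhere. Hence

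$$
L(\varphi)=\int\|v\|\,(1-\nabla u\cdot\nabla\varphi)\ge\frac12\int\|v\|\,\|\nabla h\|^2 .
$$

Pointwise,

$$
w''\cdot\nabla h-\frac\theta2\|v\|\,\|\nabla h\|^2\le\min\Big(2\|w''\|,\ \frac{\|w''\|^2}{2\theta\|v\|}\Big).
$$

The same bound on $b_\infty(\theta)$ follows, with $\|v\|$ in place of $|v_i|$. In both cases, (3) gives $\gamma_\infty^\theta\le\sum_ib_\infty(\rho_i\theta)=O(\log^2\theta)$. ∎
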